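# The Sharp Last-Iterate Rate of Online Gradient Descent in Newsvendor Games up to Full Substitution

Claude

*Autonomous unpublished manuscript*

**Abstract.** Competing newsvendors who observe only their own sales can each run online gradient descent (OGD) and secure $O(\sqrt T)$ regret. Their joint play is harder to analyze. The standard substitution game is not monotone, and its best responses need not contract when every customer who meets a stockout tries another store. We determine the worst-case last-iterate Nash gap of OGD, up to logarithmic factors, for every substitution network and every substitution rate $\rho\in(0,1]$, with no assumption on the demand distribution. If the network has a closed bipartite group of retailers that receives customers from outside, the rate is $\min\{T^{-1/2}/(1-\rho),\,T^{-1/4}\}$. In every other network it is $T^{-1/2}$, uniformly in $\rho$, and no algorithm does better. In particular, play always converges to the set of Nash equilibria. The proof treats the retailers' distances to their best responses as a conserved mass and establishes an entropy inequality that survives the noise.

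## 1 Introduction

Inventory competition with substitution (Parlar, 1988; Netessine and Rudi, 2003) proceeds as follows in each period $t$.

1. Each retailer $i$ stocks a quantity $x_i^t$ of a perishable product.
2. Demands are drawn from an unknown distribution. Of the customers whom retailer $j$ cannot serve, a fraction $\rho P_{ij}$ make a second and final attempt at retailer $i$. The matrix $P$ describes the network, and $\rho$ measures the willingness to substitute.
3. Each retailer observes her own sales and nothing else.

Sales reveal whether stock was left over, and this bit yields an unbiased subgradient of the retailer's cost. She can therefore run OGD, whose regret is $O(\sqrt T)$ whatever her competitors do (Zinkevich, 2003; Huh and Rusmevichientong, 2009).

Jordan, Lin and Zhou (2023) call an algorithm *doubly optimal* if it has optimal regret and, when all agents use it, its last iterate approaches equilibrium at the optimal rate. Competing newsvendors are one of their main applications. Their analysis needs strong monotonicity, which they verify for a particular family of demand distributions. The substitution game above need not be monotone at all (Example 2.2).

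The natural replacement for monotonicity is contraction. When $\rho<1$, a change in one retailer's stock shrinks as it passes through the network. Estimates built on this fact deteriorate as $\rho\to1$ and say nothing under full substitution. Yet full substitution is a classical case (Lippman and McCardle, 1997), and it is the natural model for identical goods sold side by side. This leads to the question: *What happens to no-regret learning as substitution becomes complete, and does the answer depend on who substitutes for whom?*

We show that learning always converges, and that one combinatorial feature of the network decides its rate.

### 1.1 Related Work

Netessine and Rudi (2003) prove uniqueness and stability of the equilibrium when the row sums or the column sums of the substitution matrix are below one. Rakhshan (2016) studies convergence of maximum a posteriori learning for two firms. The closest finite-time result is that of Jordan, Lin and Zhou (2023), who obtain squared distance $O(\log^3T/T)$ in strongly monotone newsvendor games. A recent paper (ICML, 2026) proves strict monotonicity for its competitive newsvendor models, which include a symmetric benchmark with perfect substitution. Our results cover arbitrary demand distributions. They do not improve the faster rates available under strong monotonicity.

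Maximum-norm arguments are standard in stochastic approximation (Tsitsiklis, 1994; Wainwright, 2019), including for quantile updates like the one used here (Rowland et al., 2024; Cheng et al., 2026). Gokhale, Davydov and Bullo (2023) give network contraction conditions for gradient play. Those arguments use a strict contraction. Results for nonexpansive iterations (Bravo and Cominetti, 2024; Tamizholi, Chandak and Singh, 2026) require a Lipschitz mean update, whereas ours can be discontinuous.

We borrow several techniques. The level-by-level calculation in Appendix C is a network version of the entropy inequalities of Kruzhkov (1970) and Crandall and Majda (1980). Appendix B uses the barrier method from the theory of comparison principles. Coordinatewise estimates of the form $E\le PE+\text{noise}$ are familiar from reflection problems (Harrison and Reiman, 1981). The $T^{-1/2}$ lower bound is the standard two-point argument; see Besbes and Muharremoglu (2013) for the corresponding regret bound.

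### 1.2 Our Contributions

Fix the network and the capacities. Up to logarithmic factors, and with constants independent of $\rho$, the worst-case expected Nash gap of OGD at time $T$ is as follows.

| Network | Rate |
|---|---|
| Some closed bipartite class receives customers from outside | $\min\{T^{-1/2}/(1-\rho),\ T^{-1/4}\}$ |
| Every other network | $T^{-1/2}$ |

Theorem 3.1 gives the upper bounds, with high probability at all times simultaneously. Theorem 4.1 gives the lower bounds.

For example, under full substitution OGD is doubly optimal, up to logarithms, for two stores that exchange all their unserved customers. If a third store sends its overflow to one of them, the rate drops to $T^{-1/4}$. If the pair is then replaced by a closed triangle, the rate returns to $T^{-1/2}$.

The contraction estimate for networks that lose customers (Lemma 3.3) is only a preliminary here. The contribution is the analysis at and near $\rho=1$.

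## 2 Multi-Agent Online Learning in Newsvendor Games with Substitution

### 2.1 Basic Definitions and Notation

There are $N$ retailers, and the joint action set is $\mathcal X=\prod_i[0,\bar x_i]$ with $\bar x_i>0$. The matrix $P\ge0$ satisfies $P_{ii}=0$ and $\sum_iP_{ij}\le1$, and $\rho\in(0,1]$. The primary demands $D^1,D^2,\ldots$ are independent copies of an arbitrary random vector $D\in\mathbb R_+^N$. Atoms and dependence between coordinates are allowed. Retailer $i$ faces the total demand

$$Y_i(x)=D_i+\rho\sum_jP_{ij}(D_j-x_j)^+ .$$

Let $q_i\in(0,1)$ be her unit margin divided by her selling price. Her negative expected profit, in units of that price, and its left derivative in $x_i$ are

$$u_i(x)=\mathbb E\,(x_i-Y_i(x))^+-q_ix_i,\qquad v_i(x)=\mathbb P(Y_i(x)<x_i)-q_i .$$

We use these formulas on all of $\mathbb R^N$. The cost $u_i$ is continuous, and it is convex and 1-Lipschitz in $x_i$. The Nash gap

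$$\operatorname{gap}(x)=\sum_i\Big(u_i(x)-\min_{z\in[0,\bar x_i]}u_i(z;x_{-i})\Big)$$

vanishes on $\mathcal X$ exactly at the Nash equilibria.

**Definition 2.1.** A set $\mathcal C$ of retailers is a *closed class* if $P_{\mathcal{CC}}$ is irreducible and its columns sum to one. The class is *bipartite* if it splits into two parts with $P_{ij}=0$ inside each part. It is *fed* if $P_{ij}>0$ for some $i\in\mathcal C$ and $j\notin\mathcal C$. Retailers in no closed class are *open*, and they form the set $\mathcal O$.

Closed classes are disjoint and send no customers outside themselves. By Perron–Frobenius theory, $P_{\mathcal{OO}}$ and all proper principal submatrices of $P_{\mathcal{CC}}$ have spectral radius below one. Each class has a positive vector $\pi$, unique up to scale, with $P_{\mathcal{CC}}\pi=\pi$. We scale it so that $\pi_i\le\bar x_i/2$, and we set $\pi_i=1$ for open retailers.

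**Example 2.2.** Take two retailers with $\rho=P_{12}=P_{21}=1$ and capacities 2. Let $D$ equal $(1,0)$ or $(0,2)$ with equal probability. For $x=(0.2,0.6)$ and $x'=(0.8,0.4)$ we have $v(x')-v(x)=(0,\tfrac12)$, while $x_2'<x_2$. So the game is not monotone under any positive reweighting of the costs.

### 2.2 Algorithmic Scheme

> **Algorithm 1 (OGD for retailer $i$).** Start at any $x_i^1\in[0,\bar x_i]$. For $t=1,2,\ldots$:
> 1. Stock $x_i^t$ and observe sales.
> 2. Set $\xi_i^t=\mathbf 1\{\text{sales}<x_i^t\}-q_i$.
> 3. Let $x_i^{t+1}$ be the projection of $x_i^t-\bar x_i\xi_i^t/\sqrt t$ onto $[0,\bar x_i]$.

The algorithm uses only the retailer's own capacity and margin. By the standard analysis of OGD, its regret is at most $\frac32\bar x_i\sqrt T$ against any demand sequence.

## 3 Finite-Time Last-Iterate Convergence Guarantee

Throughout, $c$ and $C$, with or without subscripts, denote positive constants that depend only on $P$ and $\bar x$. Unsubscripted constants may change from line to line. We write $\kappa=1/(1-\rho)\in(1,\infty]$.

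**Theorem 3.1.** *Suppose that all retailers run Algorithm 1. Let $\delta\in(0,1)$ and $\lambda_T=\log(NT^2/\delta)/\sqrt T$. With probability at least $1-\delta$, for all $T\ge2$,*

$$\operatorname{gap}(x^T)\le\begin{cases}C\lambda_T\log T&\text{if $P$ has no fed bipartite class},\\[2pt] C\min\{\kappa\lambda_T\log T,\ \sqrt{\lambda_T}\}&\text{for every }P.\end{cases}$$

*Consequently, the distance from $x^T$ to the set of Nash equilibria tends to zero almost surely.*

**Remark 3.2.** Taking $\delta=1/T$ gives the bounds in expectation. The proof is unchanged if the fractions $\rho P_{ij}$ are replaced by smaller nonnegative ones, since inequality (3.2) below still holds. Thus every duopoly has expected gap $O(\log^2T/\sqrt T)$, with a constant that depends only on the two capacities.

### 3.1 Residuals and Drift

**The noise.** The variables $\zeta_i^n=\xi_i^n-v_i(x^n)$ are martingale differences whose conditional range has length one. By the Azuma–Hoeffding inequality and a union bound, with probability at least $1-\delta$,

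$$\Big|\sum_{n=s}^{t-1}\zeta_i^n\Big|\le\sqrt{(t-s)\log(Nt^2/\delta)}\qquad\text{for all $i$ and all }s<t. \tag{3.1}$$

We work on this event, so the rest of the argument is deterministic. Fix $T$ and put

$$L=\log(NT^2/\delta),\qquad\lambda=\frac L{\sqrt T},\qquad\omega(k)=\sqrt{\frac{kL}T},\qquad\tau(s,t)=\sum_{n=s}^{t-1}\frac1{\sqrt n}.$$

We may assume $\lambda\le1/e$, since the gap is bounded. For $T/4\le s<t\le T$, summation by parts gives $|\sum_{n=s}^{t-1}\zeta_i^n/\sqrt n|\le2\omega(t-s)$.

**Directions.** Each retailer has two *directions* $a=(i,\pm)$. Define

$$x_a=\pm x_i,\quad I_a=\pm[0,\bar x_i],\quad V_a=\mp\bar x_iv_i,\quad\zeta_a=\mp\bar x_i\zeta_i,\quad\pi_a=\pi_i .$$

Then $x_a^{n+1}$ is the projection of $x_a^n+(V_a(x^n)+\zeta_a^n)/\sqrt n$ onto $I_a$. For directions $a$ of $i$ and $b$ of $j$, put $P_{ab}=P_{ij}$ if their signs differ and $P_{ab}=0$ otherwise.

Write $V_a(z;x)$ for the value of $V_a$ when $x_a$ is replaced by $z$. It is nonincreasing in $z$. Since $Y_i(y)\le Y_i(x)+\rho\sum_jP_{ij}(x_j-y_j)^+$ for all $x,y$, we have

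$$V_a(z;y)\le V_a(z-d;x)\qquad\text{whenever }d\ge\rho\sum_bP_{ab}(y_b-x_b)^+. \tag{3.2}$$

**Residuals.** For a *level* $\gamma>0$, define

$$\phi_a^\gamma(x)=\sup\{z\le\max I_a:\ V_a(z;x)\ge\gamma\pi_a\},\qquad r_a^\gamma(x)=(\phi_a^\gamma(x)-x_a)^+,$$

with $\sup\emptyset=-\infty$. The residual $r_a^\gamma$ is the distance the retailer can move in direction $a$ before her drift falls below $\gamma\pi_a$. It is nonincreasing and left-continuous in $\gamma$, and it vanishes for $\gamma\ge\bar\gamma:=\max\{1,\max_i\bar x_i/\pi_i\}$. By (3.2),

$$\phi_a^\gamma(y)\le\phi_a^\gamma(x)+\sum_bP_{ab}(y_b-x_b)^+. \tag{3.3}$$

In particular, residuals are Lipschitz in $x$, uniformly in $\gamma$. Convexity and the layer-cake formula give, for $x\in\mathcal X$,

$$\operatorname{gap}(x)=\sum_{a=(i,\pm)}\frac1{\bar x_i}\int_{x_a}^{\max I_a}V_a(z;x)^+dz=\sum_{a=(i,\pm)}\frac{\pi_i}{\bar x_i}\int_0^{\bar\gamma}r_a^\gamma(x)\,d\gamma. \tag{3.4}$$

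**Drift.** Let $T/4\le s\le t\le T$. If $\gamma\le\bar\gamma$ and $r_a^\gamma(x^n)>0$ for $s<n<t$, then

$$x_a^t-x_a^s\ge\gamma\pi_a\tau(s,t)-C\omega(t-s). \tag{3.5}$$

Indeed, apart from the first and last steps, each step has drift at least $\gamma\pi_a$ and does not end at the right endpoint of $I_a$. The two exceptional steps cost at most $C\omega(1)$. Likewise, for any $\gamma>0$, if $x_a^n>\max\{\phi_a^\gamma(x^n),\min I_a\}$ for $s<n<t$, then

$$x_a^t-x_a^s\le\gamma\pi_a\tau(s,t)+C\omega(t-s). \tag{3.6}$$

### 3.2 A Descent Inequality and the Proof of the Upper Bound

The first lemma says that open retailers move no faster than a random walk.

**Lemma 3.3.** *Let $T/4\le s<t\le T$. Then $|x_i^t-x_i^s|\le C\omega(t-s)$ for open $i$, and $|x_i^t-x_i^s|\le C\kappa\,\omega(t-s)$ for every $i$.*

Now fix a closed class $\mathcal C$, and let $\mathcal C^\pm$ be its set of directions. Join $a,b\in\mathcal C^\pm$ if $P_{ab}+P_{ba}>0$. This graph is the bipartite double cover of the class. It is connected if $\mathcal C$ is not bipartite. Otherwise it has two components, and on each of them $P$ is a copy of $P_{\mathcal{CC}}$. Define

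$$R^\gamma(x)=\sum_{a\in\mathcal C^\pm}r_a^\gamma(x),\qquad H_\epsilon(x)=\int_0^\epsilon R^\gamma(x)\,d\gamma,$$

$$\mu(\gamma)=\begin{cases}\lambda/\gamma+\min\{\kappa\lambda/\gamma,\sqrt{\lambda/\gamma}\}&\text{if $\mathcal C$ is fed and bipartite},\\ \lambda/\gamma&\text{otherwise}.\end{cases}$$

Note that $\mu(\gamma/2)\le2\mu(\gamma)$ and that $\sqrt\gamma\,\mu(\gamma)$ is nonincreasing.

The two sides of a bipartite class can move in lockstep, one up and one down, without reducing any residual. The next lemma bounds the residual that such a motion can carry. It is the only place where feeding affects the rate.

**Lemma 3.4.** *There is a constant $C_0\ge1$ with the following property. Let $\mathcal C$ be bipartite, let $\mathcal K$ be a component of $\mathcal C^\pm$, and let $t\in[T/2,T]$, $\gamma\in[C_0\lambda,\bar\gamma]$ and $\sigma\ge0$. If $\phi_a^\gamma(x^t)\ge x_a^t-\sigma$ for all $a\in\mathcal K$, then $r_o^\gamma(x^t)\le C(\sigma+\mu(\gamma))$ for all $o\in\mathcal K$.*

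This yields the descent inequality on which the proof rests.

**Lemma 3.5.** *There is a constant $C_*$ with the following property. Let $T/2\le s<t\le T$ and $\epsilon\in[2C_0\lambda,\bar\gamma]$. Suppose that some $o\in\mathcal C^\pm$ has $r_o^\epsilon(x^n)\ge C_*(\omega(t-s)+\mu(\epsilon))$ for all $n\in[s,t]$. Then*

$$H_\epsilon(x^t)\le H_\epsilon(x^s)-c\epsilon^2\tau(s,t)+C\epsilon\,\omega(t-s).$$

The descent outweighs the noise only if the residual persists for long enough. The last lemma shows that a residual can build up quickly only by drawing on residuals at higher levels.

**Lemma 3.6.** *Let $T/2\le s<t\le T$, and suppose that $o\in\mathcal C^\pm$ has $r_o^\epsilon(x^n)>0$ for all $n\in[s,t]$. Then for every $\gamma>0$,*

$$r_o^\epsilon(x^t)-r_o^\epsilon(x^s)\le R^\gamma(x^s)+C\big(\gamma\tau(s,t)+\omega(t-s)\big).$$

The four lemmas are proved in Appendices A–D.

**Proof of Theorem 3.1.** Put $\bar R=1+\sum_i\bar x_i$, so that $R^\gamma<\bar R$ on $\mathcal X$. We choose large integers $K_1$, $J$ and $K$, in that order, depending only on $P$ and $\bar x$. The constants $c,C$ in Steps 1–3 do not depend on them.

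For $\epsilon\in[K\lambda/\bar R,\bar\gamma]$, let $k(\epsilon)=\lceil K_1L/\epsilon^2\rceil$. With $k=k(\epsilon)$ and $t\in[3T/4,T]$, we have

$$k\le\frac{2K_1L}{\epsilon^2}\le\frac T4,\qquad\omega(k)\le\sqrt{2K_1}\,\frac\lambda\epsilon,\qquad K_1\lambda\le\epsilon^2\tau(t-k,t)\le4K_1\lambda. \tag{3.7}$$

*Step 1: open retailers.* We claim that $r_a^\epsilon(x^T)\le K\lambda/\epsilon$ for every direction $a$ of an open retailer and every $\epsilon>0$. If this fails, then $\epsilon\in[K\lambda/\bar R,\bar\gamma]$. By Lemma 3.3, open coordinates move by at most $C\sqrt{K_1}\lambda/\epsilon$ during the last $k(\epsilon)$ periods. The residual depends only on open coordinates, so for large $K$ it stays positive during those periods. By (3.5), $x_a$ then gains at least $(K_1-C\sqrt{K_1})\lambda/\epsilon$. For large $K_1$ this contradicts the bound on its movement.

*Step 2: a potential for a closed class.* Put $\theta(\gamma)=\min\{K\mu(\gamma),\bar R\}$ and

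$$\Psi(x)=\max_{\epsilon\ge0}\int_0^\epsilon\big(R^\gamma(x)-\theta(\gamma)\big)\,d\gamma .$$

Suppose that $t\in[3T/4,T]$ and $\Psi(x^t)>0$. Let $\epsilon\in(0,\bar\gamma]$ be the smallest maximizer. We claim that $\epsilon\ge K\lambda/\bar R$, and that

$$\Psi(x^s)\ge\Psi(x^t)+\lambda\qquad\text{for some }s\in[t-k(\epsilon),t). \tag{3.8}$$

By minimality, $R^\gamma(x^t)>\theta(\gamma)$ for levels $\gamma<\epsilon$ arbitrarily close to $\epsilon$. Since $R^\gamma<\bar R$, left-continuity gives $R^\epsilon(x^t)\ge K\mu(\epsilon)$. Hence $\epsilon\ge K\lambda/\bar R$, and some direction $o$ has

$$r_o^\epsilon(x^t)\ge\vartheta:=K\mu(\epsilon)/(2N).$$

Let $k=k(\epsilon)$. Let $s$ be the last time in $[t-k,t)$ with $r_o^\epsilon(x^s)<\vartheta/2$, and let $s=t-k$ if there is no such time. One step changes a residual by at most $C/\sqrt T\le C\lambda/\epsilon$. So for large $K$ we have $r_o^\epsilon\ge\vartheta/3$ throughout $[s,t]$, and Lemma 3.5 applies:

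$$H_\epsilon(x^s)-H_\epsilon(x^t)\ge c\epsilon^2\tau(s,t)-C\sqrt{K_1}\,\lambda. \tag{3.9}$$

If $s=t-k$, the right side is at least $(cK_1-C\sqrt{K_1})\lambda\ge\lambda$, which proves (3.8).

Otherwise $r_o^\epsilon$ grows by at least $\vartheta/2$ on $[s,t]$. Lemma 3.6 with $\gamma=J\epsilon$ gives

$$R^{J\epsilon}(x^s)\ge\vartheta/2-CJK_1\lambda/\epsilon\ge\vartheta/4 .$$

Using $\mu(\gamma)\le\mu(\epsilon)\sqrt{\epsilon/\gamma}$ for $\gamma\ge\epsilon$, we obtain for large $J$

$$\int_\epsilon^{J\epsilon}\big(R^\gamma(x^s)-\theta(\gamma)\big)d\gamma\ge K\epsilon\mu(\epsilon)\Big(\frac{J-1}{8N}-2\sqrt J\Big)\ge K\lambda .$$

Adding (3.9) yields $\Psi(x^s)\ge\Psi(x^t)+(K-C\sqrt{K_1})\lambda$, which again proves (3.8).

*Step 3: the potential vanishes at time $T$.* Suppose that $\Psi(x^T)>0$. Apply (3.8) repeatedly to obtain times $T=t_0>t_1>\cdots$ with levels $\epsilon_0,\epsilon_1,\ldots$. Since $j\lambda\le\Psi(x^{t_j})\le\bar R\epsilon_j$, we have $\epsilon_j\ge\max\{j,K\}\lambda/\bar R$. The total time moved backward is therefore at most

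$$\sum_{j\ge0}\frac{2K_1L\bar R^2}{\lambda^2\max\{j,K\}^2}\le\frac{6K_1\bar R^2}{K}\,T\le\frac T4 .$$

So the iteration never leaves $[3T/4,T]$ and never stops. This is impossible for a decreasing sequence of integers. Hence $\Psi(x^T)=0$.

*Step 4: conclusion.* Each closed class now satisfies

$$\int_0^{\bar\gamma}R^\gamma(x^T)\,d\gamma\le\int_0^{\bar\gamma}\theta(\gamma)\,d\gamma\le\bar R\lambda+K\int_\lambda^{\bar\gamma}\mu(\gamma)\,d\gamma .$$

This is at most $C\min\{\kappa\lambda\log(1/\lambda),\sqrt\lambda\}$ for a fed bipartite class, and at most $C\lambda\log(1/\lambda)$ for any other class. By Step 1, the latter bound also holds for open retailers. Since $\lambda\log(1/\lambda)\le\min\{\lambda\log T,\sqrt\lambda\}$, identity (3.4) gives the stated bounds.

As $\delta$ is arbitrary, the gap tends to zero almost surely. The last assertion follows because the gap is continuous on the compact set $\mathcal X$. ∎

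## 4 Matching Lower Bounds

**Theorem 4.1.** *Let $\rho\in(0,1]$, $T\ge2$ and $x^1\in\mathcal X$.*

1. *For every $P$ and every learning algorithm, there are margins and a two-point demand distribution with $\mathbb E\operatorname{gap}(x^T)\ge cT^{-1/2}$.*
2. *If $P$ has a fed bipartite class, there are margins and a two-point demand distribution for which Algorithm 1 has $\mathbb E\operatorname{gap}(x^T)\ge c\min\{\kappa T^{-1/2},T^{-1/4}\}$.*

**Remark 4.2.** In the second construction, the feeding retailer is indifferent on an interval of length $h$, which she crosses by random walk in about $h^2T$ periods. Her position determines which side of the class should expand. The class must respond by moving a distance of order $\min\{\kappa h,1\}$, but in that time it can move only about $h^2\sqrt T$. Equating these distances gives the rate.

**Proof of Theorem 4.1.** For part 1, let $q_1=1/2$ and let all primary demands other than $D_1$ be zero. Let $D_1=\bar x_1$ with probability $1/2\pm\varepsilon$ and $D_1=0$ otherwise, where $\varepsilon=1/(8\sqrt T)$. Retailer 1's gaps under the two distributions are $\varepsilon(\bar x_1-x_1)$ and $\varepsilon x_1$. By Pinsker's inequality, the two laws of the first $T$ demands are within total variation distance $1/2$. The two expected gaps therefore sum to at least $\varepsilon\bar x_1/2$.

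For part 2, put $h=c_0\min\{\kappa T^{-1/2},T^{-1/4}\}$ with a small constant $c_0$. We may assume that $\rho\ge1/2$ and that $h\sqrt T$, and hence $T$, exceeds a large constant. Otherwise part 1 already gives the claim.

*Step 1: the instance.* Let $\mathcal C=\mathcal C_1\cup\mathcal C_2$ be the class, labeled so that some $j\notin\mathcal C$ has $\alpha:=\rho\sum_{i\in\mathcal C_2}P_{ij}\ge c$. Since $P_{\mathcal{CC}}\pi=\pi$, the two parts have the same $\pi$-mass, which we call $\bar\pi$. Set $q_j=1/2$, and $q_i=1/4$ for $i\ne j$. There are two equally likely scenarios, in which all unlisted demands are zero.

- Scenario 1: $D_i=\pi_i$ on $\mathcal C_1$, and $D_j=h$.
- Scenario 2: $D_i=\pi_i$ on $\mathcal C_2$, and $D_i=\alpha h/(2|\mathcal C_1|)$ on $\mathcal C_1$.

For $x\in\mathcal X$, retailer $i\in\mathcal C$ faces demand at least $\pi_i$ in one scenario. In the other she faces

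$$F_i(x)=\rho\sum_{l\in\mathcal C}P_{il}(\pi_l-x_l)^++\begin{cases}\alpha h/(2|\mathcal C_1|),&i\in\mathcal C_1,\\ \rho P_{ij}(h-x_j)^+,&i\in\mathcal C_2.\end{cases}$$

Note that $F_i\le\pi_i+h\le\bar x_i$. Her best response $B_i(x)$ is the smaller of the two demands, so $F_i-h\le B_i\le F_i$. Her cost has slope at least $1/4$ in absolute value away from $B_i$. Hence

$$\operatorname{gap}(x)\ge\tfrac14\Delta(x),\qquad\Delta(x):=\sum_{i\in\mathcal C}|x_i-B_i(x)| .$$

*Step 2: approximate equilibria.* Let $X_1,X_2$ be the total stocks of the two parts, and put

$$\beta(x)=\frac{X_1-X_2}{2\bar\pi},\qquad G(x)=\alpha\Big(\frac h2-(h-x_j)^+\Big)-2\bar\pi(1-\rho)\beta(x).$$

We claim that if $\Delta(x)\le h$, then

$$\beta(x)\le\tfrac14\ \Rightarrow\ \Delta(x)\ge G(x),\qquad\quad\beta(x)\ge-\tfrac14\ \Rightarrow\ \Delta(x)\ge-G(x). \tag{4.1}$$

Indeed, $\Delta\le h$ gives $|x_i-F_i|\le2h$ and $x_i\le\pi_i+2h$ on $\mathcal C$. Therefore $(I+\rho P_{\mathcal{CC}})x_{\mathcal C}=\rho\pi+O(h)$.

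Let $\tilde\pi$ equal $\pi$ on $\mathcal C_1$ and $-\pi$ on $\mathcal C_2$. It spans the kernel of $I+P_{\mathcal{CC}}$, and the hyperplane $\{X_1=X_2\}$ is an invariant complement. On that hyperplane $I+\rho P_{\mathcal{CC}}$ is invertible for every $\rho\in[0,1]$, and the inverses are uniformly bounded by compactness. Thus

$$x_{\mathcal C}=\frac\rho{1+\rho}\,\pi+\beta(x)\tilde\pi+O(h).$$

If $\beta\le1/4$ and $c_0$ is small, then $x_i<\pi_i-h$ on $\mathcal C_1$. There we get $B_i<\pi_i$, and so $B_i=F_i$. Write $\Delta=\Delta_1+\Delta_2$ according to the parts. Summing over each part gives

$$X_1\ge\rho(\bar\pi-X_2)+\alpha h/2-\Delta_1,\qquad X_2\le\rho(\bar\pi-X_1)+\alpha(h-x_j)^++\Delta_2 .$$

Subtracting gives $\Delta\ge G$. If $\beta\ge-1/4$, the same argument with the parts exchanged gives $\Delta\ge-G$.

*Step 3: the feeder is unpredictable.* Retailer $j$ faces $Y_j=D_j$. Let $W$ be the walk whose $n$-th increment is $+\bar x_j/(2\sqrt n)$ in Scenario 1 and $-\bar x_j/(2\sqrt n)$ in Scenario 2. After time $T/4$, all steps of $W$ and of $x_j$ have size at most $h/16$. The increment of $x_j$ is then at least that of $W$ when $x_j\le h$, and at most that of $W$ when $x_j\ge h/16$. Above $h$, the stock $x_j$ decreases in both scenarios. So it is at most $h$ at some time in $[T/4,T/2]$, and it stays below $2h$ afterwards.

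Let $k=\lceil3600h^2T/\bar x_j^2\rceil\le T/2$. Stop the reversed walk $(W^T-W^{T-n})_{0\le n\le k}$ when it leaves $(-h/16,2h)$. The stopped walk is bounded by $3h$. Optional stopping for its square shows that the expected stopping time is at most $36h^2T/\bar x_j^2$, so the walk fails to exit with probability at most $1/100$. Optional stopping for the walk itself shows that it avoids the lower exit with probability at least $1/49$.

Hence, with probability at least $1/100$, there is $n_0\in[T-k,T)$ such that

$$W^T-W^{n_0}\ge2h\qquad\text{and}\qquad W^T-W^n>-h/16\ \text{ for all }n\in[n_0,T].$$

On this event $x_j^T\ge3h/4$. To see this, compare $x_j$ with $W$ after the last time in $[n_0,T)$ at which $x_j>h$, or from $n_0$ if there is none. On the mirror event, the same comparison after the last time at which $x_j<h/16$ gives $x_j^T\le h/4$. Both events are independent of $x^{T-k}$.

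*Step 4: the class cannot follow.* We have $|\beta(x^T)-\beta(x^{T-k})|\le Ck/\sqrt T\le Ch^2\sqrt T$. By the choice of $h$,

$$h^2\sqrt T\le c_0^2,\qquad(1-\rho)h^2\sqrt T\le c_0h .$$

So for small $c_0$, over the last $k$ periods $\beta$ changes by at most $1/4$, and $2\bar\pi(1-\rho)\beta$ changes by at most $\alpha h/8$.

If $\beta(x^{T-k})\le0$, then on the first event of Step 3 we have $\beta(x^T)\le1/4$ and $G(x^T)\ge\alpha h/8$. If $\beta(x^{T-k})>0$, then on the mirror event we have $\beta(x^T)\ge-1/4$ and $G(x^T)\le-\alpha h/8$. In either case (4.1) gives $\Delta(x^T)\ge\alpha h/8$. Thus $\operatorname{gap}(x^T)\ge\alpha h/32$ with probability at least $1/100$. ∎

## 5 Discussion

OGD converges in these games because substitution never creates customers. Losing a fraction of them improves the worst-case exponent only when the network contains a fed bipartite class.

Three questions remain. First, our constants are uniform in the demand distribution, the margins and $\rho$, but they depend on the network, and we have not optimized that dependence. Second, the upper and lower bounds differ by logarithmic factors. Third, the $T^{-1/4}$ lower bound concerns Algorithm 1. We do not know whether another decentralized algorithm with $O(\sqrt T)$ regret attains $\widetilde O(T^{-1/2})$ at every iterate on fed bipartite networks.

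## A Proof of Lemma 3.3

Let $\mathcal S$ be a set of retailers that receives no customers from outside. Let $w\ge0$ satisfy $w_i\ge\bar x_i+\rho\sum_{j\in\mathcal S}P_{ij}w_j$ on $\mathcal S$. Fix $k\ge1$, and put $z^s=\sqrt s\,(x^{s+k}-x^s)$ and $B=6\sqrt{kL}$. We show that

$$|z_i^s|\le Bw_i\qquad\text{for }i\in\mathcal S,\ 1\le s\le T-k. \tag{A.1}$$

The first bound of the lemma follows with $\mathcal S=\mathcal O$ and $w=(I-P_{\mathcal{OO}})^{-1}\bar x_{\mathcal O}$. The second is vacuous for $\rho=1$. For $\rho<1$ it follows by taking all retailers and $w=(I-\rho P)^{-1}\bar x$, for which $\|w\|_1\le\kappa\|\bar x\|_1$.

Suppose that (A.1) first fails at time $t$, for retailer $i$. We treat the case $z_i^t>Bw_i$; the other sign is symmetric. Put

$$g^n=\sqrt n\,(x_i^n-x_i^{n+1})/\bar x_i\in[-1,1],\qquad S^s=\sum_{n=s}^{s+k-1}g^n .$$

Summation by parts gives

$$|\bar x_iS^s+z_i^s|=\Big|\sum_{n=s+1}^{s+k-1}(\sqrt n-\sqrt{n-1})(x_i^n-x_i^{s+k})\Big|\le\bar x_i\sqrt k. \tag{A.2}$$

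Let $s$ be the smallest time such that $z_i^n>B(w_i-\bar x_i)$ for all $n\in[s,t]$. For $s\le n<t$, the minimality of $t$ gives

$$x_i^{n+k}-x_i^n>\rho\sum_jP_{ij}|x_j^{n+k}-x_j^n| ,$$

so $v_i(x^{n+k})\ge v_i(x^n)$ by (3.2). Also $x_i^{n+k+1}>x_i^{n+1}$, so the first of these points is not $0$ and the second is not $\bar x_i$. Hence $g^{n+k}\ge\xi_i^{n+k}$ and $g^n\le\xi_i^n$. The noise now telescopes:

$$S^t-S^s\ge\sum_{n=s}^{t-1}(\zeta_i^{n+k}-\zeta_i^n)=\sum_{n=t}^{t+k-1}\zeta_i^n-\sum_{n=s}^{s+k-1}\zeta_i^n\ge-2\sqrt{kL}.$$

If $s>1$, then $|S^s-S^{s-1}|\le2$ and $z_i^{s-1}\le B(w_i-\bar x_i)$. If $s=1$, then $z_i^s\le\bar x_i$. In both cases, two applications of (A.2) give

$$z_i^t\le B(w_i-\bar x_i)+\bar x_i\big(2+2\sqrt k+2\sqrt{kL}\big)\le Bw_i,$$

a contradiction. ∎

## B Proof of Lemma 3.4

We construct a rising barrier that the iterates cannot cross. If $r_o^\gamma(x^t)$ is too large, the barrier ends above $x_o^t$.

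*Step 1: staying ahead of a barrier.* Let $T/4\le t_0<n\le T$. Suppose that a sequence $\ell^m$ has increments $\gamma\pi_a/(2\sqrt m)$, that $x_a^{t_0}\ge\ell^{t_0}$, and that $\phi_a^\gamma(x^m)\ge\ell^m$ for $t_0\le m<n$. Let $s<n$ be the last time with $x_a^s\ge\ell^s$. Then (3.5) applies on $[s,n]$, and

$$x_a^n-\ell^n\ge\frac{\gamma\pi_a(n-s)}{2\sqrt T}-C\omega(n-s)\ge-E,\qquad E:=C_1\lambda/\gamma. \tag{B.1}$$

The last inequality follows by minimizing over $n-s$.

*Step 2: the starting time.* Put

$$k=\big\lceil C_2\min\{\sqrt T/\gamma,\ \kappa^2L/\gamma^2\}\big\rceil,\qquad t_0=t-k,\qquad d^n=\tfrac\gamma2\tau(n,t),$$

where $C_2\ge\bar\gamma^2$ is large. With $C_0=8C_2$ we have $k\le T/4$. We claim that

$$\pi_ad^{t_0}\ge|x_a^t-x_a^{t_0}|+2E\qquad\text{for all }a\in\mathcal K. \tag{B.2}$$

If the minimum defining $k$ is its first term, then $d^{t_0}\ge C_2/2$, while the right side of (B.2) is bounded by a constant independent of $C_2$. Otherwise $2d^{t_0}\ge\max\{\sqrt{C_2}\,\kappa\omega(k),\ C_2\lambda/\gamma\}$, and (B.2) follows from Lemma 3.3.

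If $\mathcal C$ is not fed, open retailers do not affect it. If it is fed, Lemma 3.3 bounds their movement on $[t_0,t]$ by

$$C\omega(k)\le C\min\{\sqrt{\lambda/\gamma},\kappa\lambda/\gamma\}.$$

In both cases, their contribution to (3.3) between two times of $[t_0,t]$ is at most $C_3\mu(\gamma)$.

*Step 3: the comparison.* Restrict $P$ to $\mathcal K$. Let $g\ge0$ solve $g_o=0$ and $g_a=1+(Pg)_a$ for $a\ne o$. It exists because $P$ has spectral radius below one on $\mathcal K\setminus\{o\}$. Put

$$M=\sigma+C_3\mu(\gamma)+2E,\qquad\ell_a^n=x_a^t-\pi_ad^n-Mg_a+2E .$$

Suppose that $r_o^\gamma(x^t)\ge M(1+(Pg)_o)$. Together with the hypothesis of the lemma, this gives

$$\phi_a^\gamma(x^t)\ge x_a^t+M(Pg)_a-Mg_a+C_3\mu(\gamma)+2E\qquad\text{for all }a\in\mathcal K. \tag{B.3}$$

We show by induction that $x_a^n\ge\ell_a^n-E$ for all $a\in\mathcal K$ and $n\in[t_0,t]$. By (B.2), $x_a^{t_0}\ge\ell_a^{t_0}$. At any time $m$ at which the claim holds, $(x_b^t-x_b^m)^+\le\pi_bd^m+Mg_b$ for all $b\in\mathcal K$. Then (3.3), (B.3) and $P\pi=\pi$ give

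$$\phi_a^\gamma(x^m)\ge\phi_a^\gamma(x^t)-\pi_ad^m-M(Pg)_a-C_3\mu(\gamma)\ge\ell_a^m .$$

So (B.1) completes the induction.

For $n=t$ and $a=o$, the claim reads $x_o^t\ge x_o^t+E$, which is false. Therefore $r_o^\gamma(x^t)<M(1+(Pg)_o)\le C(\sigma+\mu(\gamma))$. ∎

## C Proof of Lemma 3.5

Put $\sigma=\omega(t-s)$. Let $i_0$ be the retailer of $o$, and let $\bar o$ be her opposite direction. We compare the iterates with a noise-free sequence that satisfies an exact entropy inequality.

*Step 1: the comparison sequence.* Set $y^s=x^s$, and freeze the coordinates outside $\mathcal C$. For retailer $i_0$, remove the noise:

$$y_o^n=x_o^n-\sum_{m=s}^{n-1}\zeta_o^m/\sqrt m .$$

For the other retailers $i\in\mathcal C$, take the simultaneous implicit step

$$y_i^{n+1}=\operatorname*{argmin}_{z\in[0,\bar x_i]}\Big\{\bar x_iu_i(z;y_{-i}^{n+1})+\frac{\sqrt n}2(z-y_i^n)^2\Big\}.$$

The minimizer is unique and continuous in $y_{-i}^{n+1}$, so Brouwer's theorem provides a solution.

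Let $U_a^n=\sqrt n\,(y_a^{n+1}-y_a^n)$. Then $|U_a^n|\le C$. Since $r_o^\epsilon(x^n)>0$ on $[s,t]$, we have $U_o^n\ge\epsilon\pi_o$. For $a\in\mathcal C^\pm\setminus\{o,\bar o\}$, the optimality conditions give

$$\begin{aligned}y_a^{n+1}<\max I_a&\ \Rightarrow\ V_a(z;y^{n+1})\le U_a^n\quad\text{for all }z>y_a^{n+1},\\ y_a^{n+1}>\min I_a&\ \Rightarrow\ V_a(z;y^{n+1})\ge U_a^n\quad\text{for all }z<y_a^{n+1}.\end{aligned} \tag{C.1}$$

*Step 2: the two sequences stay close.* Let $E_j=\max_{s\le n\le t}|x_j^n-y_j^n|$. By Lemma 3.3 and (3.1), $E_j\le C\sigma$ for $j\in\mathcal O\cup\{i_0\}$. Other closed classes do not affect $\mathcal C$.

Let $a$ be a direction of $i\in\mathcal C\setminus\{i_0\}$. Suppose that $x_a^{n+1}-y_a^{n+1}>(PE)_i+C_4/\sqrt T$, with $C_4$ large. All steps have size $O(1/\sqrt T)$, so

$$z:=x_a^n-\sum_jP_{ij}|x_j^n-y_j^{n+1}|>y_a^{n+1}.$$

Moreover $\min I_a\le y_a^{n+1}<x_a^{n+1}\le\max I_a$. By (3.2) and (C.1), $V_a(x^n)\le V_a(z;y^{n+1})\le U_a^n$, and the projection does not raise $x_a^{n+1}$. Thus $x_a-y_a$ grows by at most $\zeta_a^n/\sqrt n$ in this step.

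Summing from the last time at which $x_a-y_a$ did not exceed the threshold, for both directions of $i$, gives $E_i\le(PE)_i+C\sigma$. Since $P$ has spectral radius below one on $\mathcal C\setminus\{i_0\}$, it follows that

$$E_j\le C\sigma\qquad\text{for all }j\in\mathcal C\cup\mathcal O. \tag{C.2}$$

In particular, $r_o^\epsilon(y^n)>0$ on $[s,t]$ if $C_*$ is large.

*Step 3: the entropy inequality.* Fix $n\in[s,t)$. Define the speeds $m_a=(U_a^n)^+/\pi_a$ and $\hat m_a=\min\{m_a,\epsilon\}$. For all $a\in\mathcal C^\pm$ and $\gamma\in(0,\epsilon]$,

$$m_a<\gamma\ \Rightarrow\ r_a^\gamma(y^{n+1})=0,\qquad\quad m_a\ge\gamma\ \Rightarrow\ \phi_a^\gamma(y^{n+1})\ge y_a^{n+1}. \tag{C.3}$$

For $a\ne o,\bar o$, this follows from (C.1). For $o$, we have $m_o\ge\epsilon$ and a positive residual. For $\bar o$, we have $m_{\bar o}=0$, and the residual vanishes because $V_o(y^{n+1})>0$.

Put $Q_{ab}=P_{ab}\pi_b$ on $\mathcal C^\pm$. Both the row sums and the column sums of $Q$ equal $\pi$. By (C.3) and (3.3),

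$$r_a^\gamma(y^{n+1})-r_a^\gamma(y^n)\le\frac{\mathbf 1\{\gamma\le m_a\}}{\sqrt n}\sum_bQ_{ab}(m_b-m_a).$$

Let $f(m)=\int_0^m\min\{\gamma,\epsilon\}\,d\gamma$. Direct integration gives

$$\hat m_a(m_b-m_a)\le f(m_b)-f(m_a)-\tfrac12(\hat m_b-\hat m_a)^2 .$$

Integrate the residual inequality over $\gamma\in(0,\epsilon]$ and sum over $a$. The terms in $f$ cancel because the row and column sums of $Q$ agree. We obtain

$$H_\epsilon(y^{n+1})-H_\epsilon(y^n)\le-\frac1{2\sqrt n}\sum_{a,b}Q_{ab}(\hat m_a-\hat m_b)^2. \tag{C.4}$$

*Step 4: some direction is slow.* We claim that the component $\mathcal K$ of $o$ contains a direction with $m_a<\epsilon/2$. If $\mathcal C$ is not bipartite, $\bar o$ is such a direction.

If $\mathcal C$ is bipartite and the claim fails, then (C.3), (C.2) and (3.3) give $\phi_a^{\epsilon/2}(x^{n+1})\ge x_a^{n+1}-C\sigma$ for all $a\in\mathcal K$. Lemma 3.4 yields

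$$r_o^\epsilon(x^{n+1})\le r_o^{\epsilon/2}(x^{n+1})\le C(\sigma+\mu(\epsilon)),$$

which contradicts the hypothesis when $C_*$ is large.

Since $\hat m_o=\epsilon$, a shortest path from $o$ to a slow direction contains an edge with $|\hat m_a-\hat m_b|\ge\epsilon/(4N)$. The right side of (C.4) is therefore at most $-c\epsilon^2/\sqrt n$. Summing over $n$ gives $H_\epsilon(y^t)\le H_\epsilon(x^s)-c\epsilon^2\tau(s,t)$. Finally, $|H_\epsilon(x^t)-H_\epsilon(y^t)|\le C\epsilon\sigma$ by (C.2) and (3.3). ∎

## D Proof of Lemma 3.6

Put $\sigma=\omega(t-s)$, restrict $P$ to $\mathcal C^\pm$, and let $Z_a=\max_{s\le n\le t}(x_a^n-x_a^s)\ge0$. By (3.3) and Lemma 3.3, for every level $\gamma'$ and every $n\in[s,t]$,

$$\phi_a^{\gamma'}(x^n)\le\phi_a^{\gamma'}(x^s)+(PZ)_a+C\sigma. \tag{D.1}$$

So the hypothesis of (3.6) holds whenever $x_a^n-x_a^s$ exceeds $r_a^\gamma(x^s)+(PZ)_a+C\sigma$. Applying (3.6) from the last time at which this threshold was not exceeded gives

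$$Z_a-(PZ)_a\le r_a^\gamma(x^s)+C(\gamma\tau(s,t)+\sigma).$$

The columns of $P$ sum to one, so $\sum_a(Z_a-(PZ)_a)=0$. Summing over $a\ne o$ therefore yields

$$(PZ)_o-Z_o\le R^\gamma(x^s)+C(\gamma\tau(s,t)+\sigma).$$

By (3.5), applied from a time at which $Z_o$ is attained, $x_o^t-x_o^s\ge Z_o-C\sigma$. With (D.1) at level $\epsilon$, this gives

$$r_o^\epsilon(x^t)-r_o^\epsilon(x^s)\le(PZ)_o-Z_o+C\sigma .$$

The last two displays prove the lemma. ∎
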